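\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\meanv}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\inter}{int}

\begin{document}

\title{Replica Symmetry of the Gaussian Spin Glass\\ under Convex Constraints, and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the Gaussian spin glass of Barra, Genovese, Guerra and Tantari, with its quartic regularization, when the configurations are confined to a set $K\subset\R^N$. At every fixed point of the zero field phase diagram we prove a lower bound for the pressure that matches the replica symmetric upper bound up to $O(N^{-1/4}\sqrt{\log N})$, uniformly over all convex cones with nonempty interior. Under a second moment bound, convexity and $tK\subset K$ for $t\geq1$ are enough. These two conditions are sharp in the following sense. Impose one constraint $S\subset\R^d$, equal to the closure of its interior, on each block of $d$ spins. Then the replica symmetric formula holds in the whole phase diagram for all invertible linear images of $S$ if and only if $S$ satisfies both conditions. For $d=1$ no linear images are needed: the constraint $z_i\geq a$ preserves the formula everywhere exactly when $a\geq0$.
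\end{abstract}

\section*{Introduction}

Barra, Genovese, Guerra and Tantari \cite{BGGT} considered the Sherrington--Kirkpatrick Hamiltonian with Gaussian spins, made integrable by a quartic term, and showed that its pressure is replica symmetric (RS) at every temperature. Their upper bound comes from an interpolation that works for any a priori measure. Their lower bound restricts the integral to a spherical shell and uses the solution of the spherical model \cite{KTJ}. Later work on this model and its variants \cite{GeT,LL} also relies on rotation invariance. We ask how much of the solution survives when a constraint destroys that invariance.

For bounded independent spins the pressure is given by a Parisi formula \cite{P,Chen}, and such a formula is also known for the positive spins of the Lotka--Volterra model \cite{GH}. These formulas need a product measure, and leave the minimizer to be found. The local stability condition of de Almeida and Thouless \cite{AT} implies the RS formula for Ising spins \cite{Lop}, but it is not a sufficient test for general spins \cite[Section 2.1]{P}. Log-concavity of the Gibbs measure is another route to replica symmetry \cite{BPS}, but our Gibbs measures lack it at low temperature. The closest result known to us is that of Montanari and Richard \cite{MR}: the RS bound for the ground state energy is attained on the positive orthant.

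Our first result, Theorem \ref{main}, is that neither rotation invariance nor independence is needed. The RS formula holds at every positive temperature on every convex cone with nonempty interior, with an error $O(N^{-1/4}\sqrt{\log N})$ that does not depend on the cone. More generally, the Gaussian measure may be multiplied by any log-concave weight that is nondecreasing along rays from the origin, provided the second moment per site stays bounded.

Our second result, Theorem \ref{converse}, shows where this extension stops. It concerns constraints repeated on blocks of $d$ spins, given by a set that is the closure of its interior. Among these, the convex sets with $tS\subset S$ for $t\geq1$ form the largest class that is closed under invertible linear maps and for which the RS formula always holds.

The lower bound follows the conditional second moment method of Bolthausen \cite{B1,B2}; see also \cite{DS}, and \cite{BY} for a truncated version. Iterations with non-product nonlinearities were analyzed in \cite{BMN}. The control of a growing number of steps by independent Gaussian vectors and a covering argument is in the spirit of \cite{LW}, and the anchoring of the iteration is an idea of Halpern \cite{H}. The new point is that a virial inequality gives one scalar bound which makes both the iteration and the second moment work at all temperatures. The converse begins with Toninelli's instability argument \cite{Ton} and turns it into a statement about nearest point maps.

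In Section 1 we define the model and its RS approximation.

In Section 2 we recall the upper bounds given by interpolation.

Section 3 contains the virial inequality and the choice of the order parameter.

Section 4 gives a second moment estimate for subgaussian spins.

In Section 5 we construct an approximate magnetization.

In Section 6 we prove the reverse bound.

Section 7 is devoted to the converse.

\section{Definition of the Model}

Configurations are vectors $z\in\R^N$, and $\mu$ is the standard Gaussian measure on $\R^N$. Given independent standard Gaussian couplings $J_{ij}$, let
\[
H_N(z)=-\frac1{\sqrt{2N}}\sum_{i,j=1}^NJ_{ij}z_iz_j=-\frac{z\cdot Wz}{2\sqrt N},\qquad W=\frac{J+J^T}{\sqrt2}.
\]
We call a matrix with the law of $W$ a GOE matrix. Note that $\E H_N(z)H_N(z')=(z\cdot z')^2/2N$.

A \emph{weight} is a Borel function $\rho:\R^N\to[0,\infty)$, not almost everywhere zero, of at most exponential growth. For $\beta>0$ and $\lambda\in\R$, the partition function and the pressure are
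\[
Z_N=\int d\mu(z)\,\rho(z)\exp\Big(-\beta H_N(z)-\frac{\beta^2}{4N}|z|^4+\frac\lambda2|z|^2\Big),\qquad A_N=\frac1N\E\log Z_N .
\]
The model of \cite{BGGT} at zero field is $\rho=1$. Confinement to a set $K$ is $\rho=1_K$.

The associated one body problem is
\[
\phi_\alpha(x)=\log\int\frac{dz}{(2\pi)^{N/2}}\,\rho(z)\,e^{x\cdot z-\alpha|z|^2/2}\in(-\infty,+\infty].
\]
Throughout, $g$ and $g'$ are independent standard Gaussian vectors. With $\alpha(q)=1-\lambda+\beta^2q$, the RS approximation is
\begin{equation}\label{RS}
A_N^{RS}=\inf_{q\geq0}\tilde A_N(q),\qquad
\tilde A_N(q)=\frac1N\E\,\phi_{\alpha(q)}(\beta\sqrt q\,g)+\frac{\beta^2q^2}4 .
\end{equation}
For $\rho=1$ this is the variational formula of \cite{BGGT}. Multiplying $\rho$ by a constant shifts $A_N$ and $A_N^{RS}$ by the same amount.

For $\alpha>0$, let $\nu_{\alpha,x}$ be the probability measure with density proportional to $\rho(z)e^{x\cdot z-\alpha|z|^2/2}$. Its mean is $m_\alpha(x)=\nabla\phi_\alpha(x)$ and its covariance is $\Gamma_\alpha(x)=\nabla^2\phi_\alpha(x)$. We omit $\alpha$ when it is clear. If $\alpha(q)>0$ we put
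\[
Q(q)=\frac1N\E\,|m_{\alpha(q)}(\beta\sqrt q\,g)|^2,\qquad
\chi(q)=\frac1N\E\tr\Gamma_{\alpha(q)}(\beta\sqrt q\,g).
\]

We call a weight \emph{admissible} if it is log-concave and
\begin{equation}\label{mono}
\rho(tz)\geq\rho(z)\qquad\text{for all }z\in\R^N,\ t\geq1 .
\end{equation}
Our estimates depend on it only through an upper bound for
\[
M(\rho)=\frac1N\,\frac{\int|z|^2\rho\,d\mu}{\int\rho\,d\mu}.
\]
The indicator of a convex set $K$ with nonempty interior is admissible when $tK\subset K$ for $t\geq1$. If $K$ is a cone, polar coordinates give $M(1_K)=1$. Examples are the orthant, the ordered configurations $z_1\leq\dots\leq z_N$, and the positive semidefinite matrices. The weight $\prod_iz_i^\gamma e^{hz_i}$ on the orthant, with $\gamma,h\geq0$, is also admissible, with $M(\rho)$ independent of $N$.

We use two standard Gaussian inequalities \cite{Led}. The first is the Poincar\'e inequality $\Var F(g)\leq\E|\nabla F(g)|^2$. The second is concentration: an $L$-Lipschitz function of $g$ exceeds its mean, or its median, by more than $t$ with probability at most $e^{-t^2/2L^2}$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

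\section{Sum Rules for the Free Energy}

We need Guerra's bound \cite{G} with one step of symmetry breaking. The computation is that of \cite[Section 6]{BGGT}, and we recall it for a general weight.

Fix $0\leq q\leq q'$ and $0<\zeta\leq1$, and put $x'=\beta\sqrt q\,g+\beta\sqrt{q'-q}\,g'$. Write $\E'$ for the average over $g'$. Suppose first that $\rho$ has bounded support, and define
\begin{multline*}
Z(t)=\int d\mu\,\rho\,\exp\Big(-\beta\sqrt tH_N(z)-\frac{t\beta^2}{4N}|z|^4\\
+\sqrt{1-t}\;x'\cdot z-\frac{(1-t)\beta^2q'}2|z|^2+\frac\lambda2|z|^2\Big).
\end{multline*}
Let $\varphi(t)=(N\zeta)^{-1}\E\log\E'Z(t)^\zeta$, so that $\varphi(1)=A_N$. Let $\omega_t$ be the Gibbs state of $Z(t)$, and $f_t=Z(t)^\zeta/\E'Z(t)^\zeta$. For two replicas with overlap $q_{12}=z^1\cdot z^2/N$, consider the averages
\[
\meanv{\cdot}_1=\E\big[(\E'f_t\omega_t)^{\otimes2}(\cdot)\big],\qquad
\meanv{\cdot}_2=\E\big[f_t\,\omega_t^{\otimes2}(\cdot)\big].
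\]
Differentiate and integrate by parts in $J$, $g$ and $g'$. The terms with one replica cancel against the derivatives of the deterministic terms, and what remains is
\begin{align*}
\varphi'(t)&=-\frac{\beta^2}4\Big(\zeta\meanv{q_{12}^2-2qq_{12}}_1+(1-\zeta)\meanv{q_{12}^2-2q'q_{12}}_2\Big)\\
&\leq\frac{\beta^2}4\big(\zeta q^2+(1-\zeta)q'^2\big).
\end{align*}
Hence $A_N$ is at most
\begin{equation}\label{RSB}
\hat A_N(q,q',\zeta)=\frac1{N\zeta}\E\log\E'e^{\zeta\phi_{\alpha(q')}(x')}+\frac{\beta^2}4\big(\zeta q^2+(1-\zeta)q'^2\big).
\end{equation}
For a general weight, apply this to $\rho1_{\{|z|\leq R\}}$. The truncation can only decrease $\hat A_N$, and the truncated pressure tends to $A_N$ by monotone convergence. Since $\hat A_N(q,q,\zeta)=\tilde A_N(q)$, we obtain the following.

\begin{proposition}\label{upper}
For every weight, $A_N\leq\hat A_N(q,q',\zeta)$. In particular $A_N\leq A_N^{RS}$.
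\end{proposition}

\section{The Order Parameter}

From here to the end of Section 6, $\rho$ is admissible and $M(\rho)\leq M$. The letter $C$ denotes constants depending only on $\beta,\lambda,M$, and $N$ is large in terms of these three numbers.

Since $\rho$ is log-concave, the Brascamp--Lieb inequality \cite{BL} gives, for $\alpha>0$ and locally Lipschitz $F$ of polynomial growth,
\begin{equation}\label{BL}
\Var_{\nu_x}F\leq\alpha^{-1}\nu_x(|\nabla F|^2).
\end{equation}

\begin{lemma}\label{onebody}
Let $\alpha>0$. Then:
\begin{itemize}
\item[(a)] $0\leq\Gamma(x)\leq1/\alpha$, and $\nu_x(e^{v\cdot(z-m(x))})\leq e^{|v|^2/2\alpha}$ for all $x,v$;
\item[(b)] the functions $m$ and $\sqrt{\tr\Gamma}$ are $1/\alpha$-Lipschitz;
\item[(c)] $\alpha\,\nu_x(|z|^2)\geq N+x\cdot m(x)$ for all $x$.
\end{itemize}
\end{lemma}

\begin{proof}
The bound on $\Gamma$ is (\ref{BL}) for linear $F$. It gives the Lipschitz bound for $m$, and also $\phi(x+v)-\phi(x)-v\cdot m(x)\leq|v|^2/2\alpha$, which completes (a).

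For a unit vector $v$, the derivative $\partial_v\tr\Gamma$ is the covariance of $|z-m|^2$ and $v\cdot z$ under $\nu_x$. By Cauchy--Schwarz and (\ref{BL}), its absolute value is at most $2\alpha^{-1}\sqrt{\tr\Gamma}$. This completes (b).

Finally, the change of variables $z\to tz$ and (\ref{mono}) give
\[
\phi_\alpha(x)\geq N\log t+\phi_{\alpha t^2}(tx),\qquad t\geq1,
\]
with equality at $t=1$. So the derivative of the right side at $t=1$ is nonpositive, which is (c).
\end{proof}

Part (c) is the virial inequality. We average it over $x=\beta\sqrt q\,g$, with $\alpha=\alpha(q)>0$. Integration by parts gives $\E\,x\cdot m(x)=N\beta^2q\chi$, and therefore
\begin{equation}\label{virial}
\alpha Q\geq(1-\alpha\chi)+\beta^2q\chi .
\end{equation}
Here $0\leq\alpha\chi\leq1$ by (a). From now on, (\ref{mono}) is used only through (\ref{virial}).

\begin{proposition}\label{fixed}
There is $\bar q\in[0,C]$ such that $1/C\leq\alpha(\bar q)\leq C$ and
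\begin{equation}\label{key}
Q(\bar q)=\bar q,\qquad\beta^2\chi(\bar q)\leq\alpha(\bar q).
\end{equation}
\end{proposition}

\begin{proof}
We have $|m_\alpha(x)|\leq|m_\alpha(0)|+|x|/\alpha$, so $Q$ is continuous by dominated convergence. The moment $\nu_{\alpha,0}(|z|^2)$ is nonincreasing in $\alpha$, so $|m_\alpha(0)|^2\leq NM$ for $\alpha\geq1$. Choose $q_+\geq4M$ with $\alpha(q_+)\geq\max(1,2\beta)$. Then
\[
\sqrt{Q(q_+)}\leq\sqrt M+\tfrac12\sqrt{q_+}\leq\sqrt{q_+}.
\]

Suppose that $\beta\leq1-\lambda$. Since $Q(0)\geq0$, there is a fixed point $\bar q\in[0,q_+]$. There $\alpha\geq\beta$, so $\beta^2\chi\leq\beta^2/\alpha\leq\alpha$.

Suppose that $\beta>1-\lambda$. Choose $q_-$ slightly above $\max(0,(\lambda-1)/\beta^2)$, so that $0<\alpha(q_-)\leq\beta$ and $q_-\alpha(q_-)\leq1$. At $q_-$, inequality (\ref{virial}) reads
\[
Q\geq(1-\alpha\chi)\,\frac1\alpha+\alpha\chi\,\frac{\beta^2q_-}{\alpha^2}\geq q_-.
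\]
So there is a fixed point $\bar q\in[q_-,q_+]$. There (\ref{virial}) gives $\alpha\bar q\geq\beta^2\bar q\chi$, and we divide by $\bar q>0$. The numbers $q_\pm$ depend only on $\beta,\lambda,M$.
\end{proof}

For $\rho=1$ and $\beta>1-\lambda$, the inequality in (\ref{key}) is an equality. The next two sections must therefore work without any margin.

\section{High Temperature Behavior}

The inequality in (\ref{key}) will mean that the fluctuations around the magnetization are at high temperature. The following lemma is the estimate that we need for them.

\begin{lemma}\label{second}
Let $\alpha>0$ and $0<\theta<1$. Let $\nu$ be a probability measure on $\R^N$, and let $p:\R^N\to\R^N$ be measurable, with $\nu(e^{v\cdot p})\leq e^{|v|^2/2\alpha}$ for all $v$. Suppose that $\nu(B)\geq1/2$ and that $\beta^2|p|^2\leq(1+\theta)N\alpha$ on $B$. Then, with probability at least $\theta/32$,
\[
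\nu\Big(1_B\,e^{-\beta H_N(p)-\beta^2|p|^4/4N}\Big)\geq\frac14\,e^{-\theta N\alpha^2/\beta^2}.
\]
\end{lemma}

\begin{proof}
Write $H_N=\sqrt{1-\theta}\,H^1+\sqrt\theta\,H^2$, with independent copies $H^1,H^2$. Put $\beta_1=\beta\sqrt{1-\theta}$ and
\[
Y=\nu\Big(1_B\,e^{-\beta_1H^1(p)-\beta_1^2|p|^4/4N}\Big).
\]
Then $\E Y=\nu(B)\geq1/2$. In the second moment we linearize the square with a standard Gaussian variable $\gamma$, and integrate the second replica over the whole space:
\begin{align*}
\E Y^2=\nu^{\otimes2}\Big(1_{B\times B}\,e^{\beta_1^2(p\cdot p')^2/2N}\Big)
&\leq\nu\Big(1_B\,\E\,e^{\beta_1^2\gamma^2|p|^2/2N\alpha}\Big)\\
&\leq\E\,e^{(1-\theta^2)\gamma^2/2}=\frac1\theta .
\end{align*}
The Paley--Zygmund inequality gives $\Prob(Y\geq1/4)\geq\theta/16$.

Let $\omega$ be the Gibbs state of $Y$. On $B$ we have $\theta\beta^2|p|^4/4N\leq\theta N\alpha^2/\beta^2$. By Jensen's inequality, the quantity in the statement is therefore at least
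\[
Y\,e^{-\theta N\alpha^2/\beta^2}\,e^{-\beta\sqrt\theta\,\omega(H^2(p))}.
\]
Given $H^1$, the variable $\omega(H^2(p))$ is a centered Gaussian. It is nonpositive with probability at least $1/2$.
\end{proof}

The restriction to $B$ is necessary for this computation. Already for $\rho=1$ one has $\E Z_N^2=\infty$ at every $\beta>0$, because $(z\cdot z')^2$ grows quartically.

\section{Construction of the Magnetization}

We now reveal a small part of the disorder and use it to build a cavity field. Set
\[
\eps=N^{-1/4}\sqrt{\log N},\qquad k=\lceil\eps\sqrt N\rceil,\qquad\delta=\eps^{3/2}.
\]
These satisfy $k\eps\geq\log N$ and $2N\delta^2\geq k\log N$. For an orthogonal projection $P$ we write $P^\perp=I-P$.

\begin{proposition}\label{iteration}
Let $f:\R^N\to\R^N$ be $L/\sqrt N$-Lipschitz, with
\[
\E\|Df(g)\|_2^2\leq1=\E|f(g)|^2,
\]
and let $T\subset\R^N$ be closed, with $\mu(T)\geq1/2$. For $N$ large in terms of $L$, a GOE matrix can be realized as
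\[
W=W_0+P^\perp W'P^\perp,
\]
together with a random vector $y$, so that the following holds. The matrix $P$ is an orthogonal projection of rank $k$, with $P^\perp W_0P^\perp=0$ and $Pf(y)=f(y)$. The matrix $W'$ is GOE and independent of $(W_0,P,y)$. With probability at least $1/2$,
\begin{gather*}
\|W_0\|\leq6\sqrt N,\qquad\dist(y,T)\leq C\eps\sqrt N,\\
\tfrac12f(y)\cdot W_0f(y)\geq y\cdot f(y)-C\eps\sqrt N,
\end{gather*}
where $C$ depends only on $L$.
\end{proposition}

We first describe the construction. Let $\xi_0,\dots,\xi_k$ be independent standard Gaussian vectors in $\R^N$, and let $\Xi$ be the matrix with these columns. For $0\leq j\leq k$, consider the unit vectors of $\R^{k+1}$ supported on the coordinates $0,\dots,j$, and choose among them a $1/N$-net $\mathcal N_j$ with at most $(3N)^{j+1}$ points. The union $\mathcal N$ of these nets has at most $N^{2k}$ points.

Start from $a^0=(1,0,\dots,0)\in\mathcal N_0$. For $j=1,\dots,k$, define in turn:
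\begin{itemize}
\item $v^j=f(\Xi a^{j-1})/|f(\Xi a^{j-1})|$, or a fixed unit vector if the denominator vanishes;
\item a unit vector $e_j$, orthogonal to $e_1,\dots,e_{j-1}$, with $v^j\in\operatorname{span}(e_1,\dots,e_j)$;
\item the unit vector $u^j=(0,e_1\cdot v^j,\dots,e_j\cdot v^j,0,\dots,0)\in\R^{k+1}$;
\item a point $a^j\in\mathcal N_j$ within $1/N$ of the unit vector $\sqrt\eps\,a^0+\sqrt{1-\eps}\,u^j$.
\end{itemize}
All choices follow fixed measurable rules, so these four objects are functions of $\xi_0,\dots,\xi_{j-1}$. Let $P_j$ project onto $\operatorname{span}(e_1,\dots,e_j)$. We set $P=P_k$, $y=\Xi a^{k-1}$ and
\[
W_0=\sum_{j=1}^kU_j,\qquad
U_j=e_j(P_j^\perp\xi_j)^T+(P_j^\perp\xi_j)e_j^T+\sqrt2\,(e_j\cdot\xi_j)\,e_je_j^T .
\]
Clearly $Pf(y)=f(y)$ and $P^\perp W_0P^\perp=0$. The points $a^j$ depend on $\Xi$, so we need estimates that hold on the whole net.

\begin{lemma}\label{net}
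With probability at least $1-CN^{-k}$, for all $a,b\in\mathcal N$,
\begin{gather}
\big||f(\Xi a)|-1\big|\leq C\delta,\qquad|f(\Xi a)-f(\Xi b)|\leq|a-b|+C\delta,\label{n1}\\
\big|\Xi^Tf(\Xi a)-(\Xi a\cdot f(\Xi a))\,a\big|\leq C\delta\sqrt N,\label{n2}\\
\dist(\Xi a,T)\leq C\delta\sqrt N,\qquad|\Xi a|\leq2\sqrt N.\label{n3}
\end{gather}
\end{lemma}

\begin{proof}
Fix $a,b$. The vector $\Xi a$ is standard Gaussian. The variable $|f(\Xi a)|$ has second moment $1$ and variance at most $L^2/N$, so its mean is within $L/\sqrt N$ of $1$.

Let $w_n$ be the squared norm of the component of degree $n$ in the Hermite expansion of $f$, and let $r=a\cdot b$. Then $\sum_nnw_n=\E\|Df(g)\|_2^2\leq1$. Since $1-r^n\leq n(1-r)$ on $[-1,1]$,
\[
\E|f(\Xi a)-f(\Xi b)|^2=2\sum_nw_n(1-r^n)\leq2(1-r)=|a-b|^2 .
\]
Both $|f(\Xi a)|$ and $|f(\Xi a)-f(\Xi b)|$ are $2L/\sqrt N$-Lipschitz functions of $\Xi$.

The vector in (\ref{n2}) is $(I-aa^T)\Xi^Tf(\Xi a)$, and $\Xi(I-aa^T)$ is independent of $\Xi a$. Given $\Xi a$, it is thus $|f(\Xi a)|$ times a standard Gaussian vector in dimension $k$. The function $\dist(\cdot,T)$ is $1$-Lipschitz with median zero, and $\E|\Xi a|\leq\sqrt N$.

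Recall that $2N\delta^2\geq k\log N$. By concentration, if $C$ is large, each inequality fails with probability $O(N^{-5k})$. There are at most $N^{4k}$ pairs $a,b$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{iteration}]
Take a GOE matrix $W'$ independent of $\Xi$. Given $\xi_0,\dots,\xi_{j-1}$, the matrix $U_j+P_j^\perp W'P_j^\perp$ has the law of $P_{j-1}^\perp W'P_{j-1}^\perp$, where $P_0=0$. To see this, write both in an orthonormal basis of the range of $P_{j-1}^\perp$ that starts with $e_j$. So the law of $\sum_{i\leq j}U_i+P_j^\perp W'P_j^\perp$ does not depend on $j$, and $W$ is GOE.

Since $W_0=W-P^\perp WP^\perp$, we have $\|W_0\|\leq2\|W\|\leq6\sqrt N$ with probability tending to one. For $1\leq i\leq j$ the variable $e_i\cdot\xi_j$ is standard Gaussian. By Markov's inequality,
\begin{equation}\label{triangle}
\sum_{1\leq i\leq j\leq k}(e_i\cdot\xi_j)^2\leq10k^2
\end{equation}
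with probability at least $9/10$. We work on the intersection of these two events with that of Lemma \ref{net}. It has probability at least $1/2$, and (\ref{n3}) gives the bound on $\dist(y,T)$.

The vector $u^j$ lists the coordinates of $v^j$ in the orthonormal system $e_1,\dots,e_k$. Hence $r_j:=|u^{j+1}-u^j|=|v^{j+1}-v^j|$. By (\ref{n1}), for $2\leq j\leq k-1$,
\[
r_j\leq|a^j-a^{j-1}|+C\delta\leq\sqrt{1-\eps}\;r_{j-1}+C\delta .
\]
As $r_1\leq2$ and $k\eps\geq\log N$, this gives
\[
r_{k-1}\leq2(1-\eps)^{(k-2)/2}+C\delta/\eps\leq C\sqrt\eps .
\]
Write $a=a^{k-1}$, $u=u^k$ and $v=v^k=f(y)/|f(y)|$. By construction $|a-u^{k-1}|\leq C\sqrt\eps$, so $|a-u|\leq C\sqrt\eps$. Both are unit vectors, and therefore $0\leq1-a\cdot u\leq C\eps$.

The definition of $W_0$ gives
\[
\tfrac12v\cdot W_0v=u\cdot\Xi^Tv-\sum_{1\leq i\leq j\leq k}c_{ij}\,(e_i\cdot\xi_j)\,u_iu_j,
\]
with $c_{ij}=1$ for $i<j$ and $c_{jj}=1-1/\sqrt2$. By Cauchy--Schwarz and (\ref{triangle}), the sum is at most $\sqrt{10}\,k\leq C\eps\sqrt N$ in absolute value. By (\ref{n1})--(\ref{n3}),
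\[
u\cdot\Xi^Tv\geq(a\cdot u)(y\cdot v)-C\delta\sqrt N\geq y\cdot v-C\eps\sqrt N .
\]
Thus $\frac12v\cdot W_0v\geq y\cdot v-C\eps\sqrt N$. Since $|f(y)-v|\leq C\delta$, replacing $v$ by $f(y)$ changes each side by at most $C\delta\sqrt N$.
\end{proof}

\section{The Reverse Bound}

Take $\bar q$ from Proposition \ref{fixed}, and write $\alpha=\alpha(\bar q)$, $\chi=\chi(\bar q)$ and $\bar\phi=\E\phi(\beta\sqrt{\bar q}\,g)$. We will choose a field $x$, expand the Hamiltonian around $m(x)$, and apply Lemma \ref{second} to the unrevealed disorder.

\medskip\noindent\emph{The field.} Suppose that $\bar q>0$, and let
\[
f(y)=\frac{m(\beta\sqrt{\bar q}\,y)}{\sqrt{N\bar q}},\qquad\text{so that}\qquad
Df(y)=\frac\beta{\sqrt N}\,\Gamma(\beta\sqrt{\bar q}\,y).
\]
By Lemma \ref{onebody} and (\ref{key}), $f$ satisfies the hypotheses of Proposition \ref{iteration} with $L=\beta/\alpha$. Indeed $\E|f(g)|^2=Q(\bar q)/\bar q=1$, and
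\[
\E\|Df(g)\|_2^2=\frac{\beta^2}N\E\tr\Gamma^2\leq\frac{\beta^2\chi}\alpha\leq1 .
\]

Let $T$ be the set of $y^*$ with $|y^*|\leq2\sqrt N$ for which $x^*=\beta\sqrt{\bar q}\,y^*$ satisfies
\[
\phi(x^*)\geq\bar\phi-C_0\sqrt N,\quad
\big||m(x^*)|-\sqrt{N\bar q}\big|\leq C_0,\quad
\sqrt{\tr\Gamma(x^*)}\leq\sqrt{N\chi}+C_0 .
\]
For Gaussian $y^*$, the Poincar\'e inequality bounds the variance of $\phi(x^*)$ by $N\beta^2\bar q^2$. It bounds the variances of $|m(x^*)|$ and $\sqrt{\tr\Gamma(x^*)}$ by $\beta^2\bar q/\alpha^2$, and their second moments are $N\bar q$ and $N\chi$. By Chebyshev's inequality, $\mu(T)\geq1/2$ for a suitable constant $C_0$.

Apply Proposition \ref{iteration}, and put $x=\beta\sqrt{\bar q}\,y$, $m=m(x)$ and
\[
R(z)=\frac\beta{2\sqrt N}\,z\cdot W_0z-x\cdot z .
\]
Note that $R(m)=\beta\bar q\sqrt N\,\big(\frac12f(y)\cdot W_0f(y)-y\cdot f(y)\big)$. On the event of the proposition, $x$ is within $C\eps\sqrt N$ of a point $x^*$ as above. By convexity, $\phi(x)\geq\phi(x^*)-|m(x^*)||x-x^*|$. Using also Lemma \ref{onebody}(b), we find that with probability at least $1/2$
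\begin{equation}\label{good}
\begin{gathered}
\phi(x)\geq\bar\phi-C\eps N,\quad\big||m|^2-N\bar q\big|\leq C\eps N,\quad\tr\Gamma(x)\leq N\chi+C\eps N,\\
R(m)\geq-C\eps N,\qquad|x|+\|W_0\|\leq C\sqrt N .
\end{gathered}
\end{equation}
Moreover $Pm=m$.

If $\bar q=0$, then $Q(0)=0$ means that $m(0)=0$. In this case all the same statements hold with $x=0$, $P=W_0=0$ and $W'=W$.

\medskip\noindent\emph{The expansion.} Condition on $(W_0,P,x)$ satisfying (\ref{good}). Write $w=z-m$ and $p=P^\perp w=P^\perp z$, and let $H_N'$ be the Hamiltonian built from $W'$. Completing the square gives the identity
\begin{equation}\label{identity}
Z_N=e^{\phi(x)+N\beta^2\bar q^2/4}\;\nu_x\Big(\exp\Big[R(z)-\beta H_N'(p)-\frac{\beta^2}{4N}\big(|z|^2-N\bar q\big)^2\Big]\Big).
\end{equation}
The vector $\ell=\nabla R(m)$ has norm at most $C\sqrt N$. By (\ref{BL}),
\[
\Var_{\nu_x}|w|\leq1/\alpha,\qquad\nu_x(|Pw|^2)\leq k/\alpha,\qquad\nu_x((\ell\cdot w)^2)\leq CN .
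\]
So, for a suitable constant $C_1$, the set
\[
B=\Big\{z:\ |w|\leq\sqrt{\tr\Gamma(x)}+C_1,\ \ |Pw|\leq C_1\sqrt k,\ \ |\ell\cdot w|\leq C_1\sqrt N\Big\}
\]
has $\nu_x(B)\geq1/2$.

Let $z\in B$. Since $P^\perp W_0P^\perp=0$, we have $|w\cdot W_0w|\leq2\|W_0\||Pw||w|$. As $\sqrt{kN}\leq C\eps N$, it follows that
\[
R(z)=R(m)+\ell\cdot w+\frac\beta{2\sqrt N}\,w\cdot W_0w\geq-C\eps N .
\]
Next, $|z|^2=|m+Pw|^2+|p|^2$, and the first term is within $C\eps N$ of $N\bar q$. Hence
\[
\big(|z|^2-N\bar q\big)^2\leq|p|^4+C\eps N^2,\qquad|z|^2\leq C_2N .
\]
Finally, by (\ref{key}), there is a constant $C_3\geq1$ such that
\[
\beta^2|p|^2\leq\beta^2N\chi+C\eps N\leq(1+C_3\eps)N\alpha .
\]

\medskip\noindent\emph{The remaining disorder.} Let $Z_N^\circ\leq Z_N$ be the partition function restricted to the deterministic ball $|z|^2\leq C_2N$. Restricting (\ref{identity}) to $B$, we get
\[
Z_N^\circ\geq e^{N\tilde A_N(\bar q)-C\eps N}\;\nu_x\Big(1_B\,e^{-\beta H_N'(p)-\beta^2|p|^4/4N}\Big).
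\]
The matrix $W'$ is independent of $(W_0,P,x)$. By Lemma \ref{onebody}(a), we may apply Lemma \ref{second} with $\theta=C_3\eps$. Removing the conditioning,
\[
\Prob\big(\log Z_N^\circ\geq N\tilde A_N(\bar q)-C\eps N\big)\geq\eps/64 .
\]
The variable $\log Z_N^\circ$ is a $C\sqrt N$-Lipschitz function of $J$. Concentration then forces
\[
\E\log Z_N^\circ\geq N\tilde A_N(\bar q)-C\eps N-C\sqrt{N\log N}.
\]
Since $\sqrt{N\log N}\leq\eps N$ and $\tilde A_N(\bar q)\geq A_N^{RS}$, this and Proposition \ref{upper} prove our first main result.

\begin{theorem}\label{main}
Let $\beta>0$, $\lambda\in\R$ and $M<\infty$. There are $C$ and $N_0$, depending only on $\beta,\lambda,M$, such that for all $N\geq N_0$ and every admissible weight $\rho$ on $\R^N$ with $M(\rho)\leq M$,
\[
A_N^{RS}-C\,\frac{\sqrt{\log N}}{N^{1/4}}\;\leq\;A_N\;\leq\;A_N^{RS}.
\]
In particular this holds for $\rho=1_K$, uniformly over all convex cones $K$ with nonempty interior.
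\end{theorem}

For example, let $\Phi$ be the distribution function of a standard Gaussian variable $\gamma$. For positive spins, $K=[0,\infty)^N$, we obtain at every $(\beta,\lambda)$
\[
\lim_{N\to\infty}A_N=\inf_q\Big[-\frac12\log\alpha(q)+\frac{\beta^2q}{2\alpha(q)}+\frac{\beta^2q^2}4+\E\log\Phi\Big(\frac{\beta\sqrt q\,\gamma}{\sqrt{\alpha(q)}}\Big)\Big],
\]
where $q\geq0$ and $\alpha(q)>0$. The first three terms are those of \cite{BGGT}.

\section{Broken Replica Symmetry}

Let $S\subset\R^d$ be nonempty and equal to the closure of its interior. We take $N=nd$ and $\rho=1_{S^n}$. The functionals (\ref{RS}) and (\ref{RSB}) factorize over the blocks and do not depend on $n$. We drop their index $N$ and compute all one body quantities in $\R^d$. In this section constants may depend on $S$.

We say that $S$ is \emph{replica symmetric} if $A_{nd}\to A^{RS}$ as $n\to\infty$ for every $\beta>0$ and $\lambda\in\R$. We first derive a necessary condition for this, and then study its geometric meaning.

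The measure $\nu_{\alpha,\alpha y}$ has density proportional to $1_S(z)e^{-\alpha|z-y|^2/2}$. Its moment of $|z-y|^2$ is nonincreasing in $\alpha$. So Jensen's inequality at $\alpha=1$ gives, for all $\alpha\geq1$,
\begin{equation}\label{growth}
\nu_{\alpha,\alpha y}(|z-y|^2)\leq4\log\frac{\int_{\R^d}e^{-|z-y|^2/4}dz}{\int_Se^{-|z-y|^2/2}dz}\leq C(1+|y|^2).
\end{equation}
Thus $m$ and $\Gamma$ have polynomial growth, which justifies the integrations by parts below.

\begin{lemma}\label{AT}
Suppose that $\alpha(q)\geq1$ and $Q(q)=q\geq2\chi(q)$, and that
\[
\beta^2\,\E\tr\big[\Gamma_{\alpha(q)}(\beta\sqrt q\,g)^2\big]>d .
\]
Then $\sup_nA_{nd}<A^{RS}$.
\end{lemma}

\begin{proof}
Put $\alpha=\alpha(q)$ and $x=\beta\sqrt q\,g$. We first check that $q$ minimizes $\tilde A$. For $p\geq0$, Jensen's inequality gives
\[
\phi_{\alpha(p)}(\beta\sqrt p\,g)\geq\phi_\alpha(x)+\beta(\sqrt p-\sqrt q)\,g\cdot m(x)-\frac{\beta^2}2(p-q)\,\nu_x(|z|^2).
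\]
We have $\E\,g\cdot m(x)=d\beta\sqrt q\,\chi$ and $\E\,\nu_x(|z|^2)=d(q+\chi)$. Hence
\[
\tilde A(p)-\tilde A(q)\geq\frac{\beta^2}4(\sqrt p-\sqrt q)^2\big[(\sqrt p+\sqrt q)^2-2\chi\big]\geq0,
\]
and $\tilde A(q)=A^{RS}$.

Now take $s>0$ and $q'=q+s/\beta^2$, and let $X=\nu_x(e^{\sqrt s\,g'\cdot z-s|z|^2/2})$. Then $\E'X=1$ and
\[
\hat A(q,q',\zeta)-\tilde A(q)=\frac1{d\zeta}\E\log\E'X^\zeta+(1-\zeta)\Big(\frac{sq}2+\frac{s^2}{4\beta^2}\Big).
\]
We have $\log\E'X^\zeta\leq\E'(X^\zeta-X)$. As $\zeta$ increases from $1/2$ to $1$, the quotient $(X^\zeta-X)/(1-\zeta)$ is bounded above and decreases to $-X\log X$.

As a function of $g'$, the variable $X$ is the density, relative to the standard Gaussian measure, of the law of $\sqrt s\,z$ plus an independent standard Gaussian vector, where $z\sim\nu_x$. This law has mean $\sqrt s\,m$ and covariance $I+s\Gamma$. Gaussian laws maximize entropy at fixed covariance, so
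\begin{align*}
\E'X\log X&\geq\frac12\big(s|m|^2+s\tr\Gamma-\log\det(I+s\Gamma)\big)\\
&\geq\frac s2|m|^2+\frac{s^2}4\tr\big[\Gamma^2(I+s\Gamma)^{-1}\big].
\end{align*}
The second line uses $t-\log(1+t)\geq t^2/(2+2t)$ for $t\geq0$. Since $\E|m|^2=dq$, monotone convergence gives
\[
\limsup_{\zeta\uparrow1}\frac{\hat A(q,q',\zeta)-\tilde A(q)}{1-\zeta}\leq\frac{s^2}4\Big(\frac1{\beta^2}-\frac1d\,\E\tr\big[\Gamma^2(I+s\Gamma)^{-1}\big]\Big).
\]
The right side is negative for small $s$, and Proposition \ref{upper} concludes the proof.
\end{proof}

We next send the temperature to zero. For a nonempty closed set $F\subset\R^d$, let $\Pi_F(y)$ be a point of $F$ nearest to $y$. Every nearest point is a subgradient at $y$ of the finite convex function $\sup_{z\in F}(y\cdot z-|z|^2/2)$. So $\Pi_F(y)$ is unique for almost every $y$. Also $|\Pi_F(y)|\leq2|y|+\dist(0,F)$.

For $\sigma>0$, consider the following property of a map $h:\R^d\to\R^d$ of at most linear growth:
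\begin{equation}\label{stable}
h\in W^{1,2}_{\rm loc}\qquad\text{and}\qquad\sigma^2\,\E\|Dh(\sigma g)\|_2^2\leq\E|h(\sigma g)|^2 .
\end{equation}
This property passes to limits in $L^2$ of the law of $\sigma g$. Indeed, the derivatives stay bounded in that space, any weak limit of them is the distributional derivative of the limit, and the norm is weakly lower semicontinuous. We call $F$ \emph{stable} if $\Pi_F$ satisfies (\ref{stable}) for every $\sigma>0$.

\begin{proposition}\label{unstable}
If $S$ is not stable, then $\sup_nA_{nd}<A^{RS}$ for some $\beta>0$ and $\lambda\in\R$.
\end{proposition}

\begin{proof}
Fix $\sigma$ for which $\Pi_S$ fails (\ref{stable}), and let $h_\alpha(y)=m_\alpha(\alpha y)$. Every ball centered in $S$ meets $S$ in a set of positive measure. So, by the Laplace method, $h_\alpha(y)\to\Pi_S(y)$ as $\alpha\to\infty$ whenever the nearest point is unique. By (\ref{growth}) the convergence holds in $L^2$. Hence $h_\alpha$ violates the inequality in (\ref{stable}) for all large $\alpha$. Define
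\[
q=\frac1d\,\E|h_\alpha(\sigma g)|^2,\qquad\beta=\frac{\alpha\sigma}{\sqrt q},\qquad\lambda=1-\alpha+\beta^2q .
\]
As $\alpha\to\infty$, $q$ has a positive limit, because $\Pi_S$ is the identity on $S$. These choices give $\alpha(q)=\alpha$ and $Q(q)=q$, while
\[
\chi(q)=\frac{\E\,g\cdot h_\alpha(\sigma g)}{d\alpha\sigma}\longrightarrow0 .
\]
Finally $Dh_\alpha(y)=\alpha\Gamma_\alpha(\alpha y)$, so $\beta^2\E\tr\Gamma^2=\sigma^2\E\|Dh_\alpha(\sigma g)\|_2^2/q>d$. Lemma \ref{AT} therefore applies for large $\alpha$.
\end{proof}

Stability is very restrictive in dimensions one and two.

\begin{lemma}\label{low}
Let $F\subset\R^d$ be stable.
\begin{itemize}
\item[(a)] $F$ is not the union of two nonempty sets at positive distance.
\item[(b)] If $d=1$ and $F$ has nonempty interior, then $F$ is $\R$, $[a,\infty)$ or $(-\infty,-a]$, with $a\geq0$.
\item[(c)] If $d=2$, then $F$ is convex.
\end{itemize}
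\end{lemma}

\begin{proof}
(a) Otherwise, compose $\Pi_F$ with a Lipschitz function equal to $0$ on one part and to $1$ on the other. The result is in $W^{1,2}_{\rm loc}$ and takes only the values $0$ and $1$, so it is almost everywhere constant. But it equals $0$ near the first part and $1$ near the second.

(b) By (a), $F$ is an interval, with endpoints $a<b$. After a reflection we may assume $b\geq|a|$. Put $y=\sigma g$. Since $\Pi_F'\in\{0,1\}$, integration by parts gives $\sigma^2\E\,\Pi_F'(y)^2=\E\,y\Pi_F(y)$. So (\ref{stable}) becomes
\[
a\,\E(a-y)_+-b\,\E(y-b)_+\geq0,
\]
where a term with an infinite endpoint is omitted. If $b<\infty$, the left side divided by $\sigma$ tends to $(a-b)/\sqrt{2\pi}<0$ as $\sigma\to\infty$. Thus $b=\infty$, and then $a=-\infty$ or $a\geq0$.

(c) Suppose that $F$ is not convex. By the Bunt--Motzkin theorem \cite[Section 1.2]{Sch}, some point $y_0$ has two distinct nearest points $z_1,z_2\in F$. Let $\kappa=|z_1-z_2|$ and $e=(z_1-z_2)/\kappa$. Subgradients are monotone, so for $0<r\leq1$ and unit vectors $\omega$,
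\[
\big(\Pi_F(y_0+r\omega)-z_i\big)\cdot\omega\geq0,\qquad i=1,2 .
\]
Since $\Pi_F$ is locally bounded, there are arcs around $\omega=e$ and $\omega=-e$, independent of $r$, on which respectively
\[
e\cdot\Pi_F(y_0+r\omega)\geq e\cdot z_1-\kappa/3,\qquad
e\cdot\Pi_F(y_0+r\omega)\leq e\cdot z_2+\kappa/3 .
\]
A Sobolev function has a version that is absolutely continuous on almost every circle around $y_0$. On such a circle, of radius $r$, the integral of $\|D\Pi_F\|_2$ is at least $\kappa/3$. The integral of $\|D\Pi_F\|_2^2$ is then at least $\kappa^2/(18\pi r)$. This is not integrable at $r=0$, contrary to $\Pi_F\in W^{1,2}_{\rm loc}$.
\end{proof}

Linear maps reduce the general case to lines and planes.

\begin{proposition}\label{sections}
Suppose that $\Lambda S$ is stable for every invertible linear map $\Lambda$. Then $S$ is convex and $tS\subset S$ for all $t\geq1$.
\end{proposition}

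\begin{proof}
For $d=1$ this is Lemma \ref{low}(b). Let $d\geq2$ and $r\in\{1,2\}$.

\emph{Generic sections.} For a closed ball $\mathcal B\subset\R^r\setminus\{0\}$ with rational center and radius, let $O_{\mathcal B}$ be the open set of tuples $(u_1,\dots,u_r)\in(\R^d)^r$ such that $\sum_ic_iu_i\in\inter S$ for some $c\in\mathcal B$. Call a tuple generic if it is linearly independent and lies in none of the nowhere dense sets $\partial O_{\mathcal B}$. Generic tuples are dense, by Baire's theorem.

If $\sum_ic_iu_i\in S$ for some $c\in\mathcal B$, then the tuple lies in the closure of $O_{\mathcal B}$, because $c\neq0$ and $\inter S$ is dense in $S$. If the tuple is generic, it then lies in $O_{\mathcal B}$. Take a generic tuple of points of $\inter S$. Let $V$ be its span, and let $G$ be the closure of $V\cap\inter S$. Using arbitrarily small balls $\mathcal B$, we obtain
\begin{equation}\label{generic}
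G\subset S\cap V\subset G\cup\{0\}.
\end{equation}

\emph{Stretching.} Let $P_V$ be the orthogonal projection onto $V$, and consider the stable sets $F_j=(P_V+jP_V^\perp)S$. The functions $\dist(\cdot,F_j)$ are $1$-Lipschitz and vanish on $G$. Along a subsequence they converge locally uniformly. Let $F$ be the zero set of the limit. Any limit point of $\Pi_{F_j}(y)$ lies in $F$, at distance $\lim_j\dist(y,F_j)\leq\dist(y,F)$ from $y$. So $\Pi_{F_j}\to\Pi_F$ almost everywhere, and by dominated convergence in $L^2$. Hence $F$ is stable.

If $z\in V\cap\inter S$ and $w\in V^\perp$, then $z+w/j\in S$ for large $j$, so $z+w\in F$. Conversely, a point $z\in F$ is a limit of points $(P_V+jP_V^\perp)z_j$ with $z_j\in S$. Then $z_j\to P_Vz$, so $P_Vz\in S$. By (\ref{generic}),
\[
G+V^\perp\subset F\subset(G+V^\perp)\cup V^\perp .
\]
If $0\notin G$, then $V^\perp$ is at positive distance from $G+V^\perp$, and by Lemma \ref{low}(a) it does not meet $F$. So in all cases $F=G+V^\perp$, and $\Pi_F=\Pi_G\circ P_V+P_V^\perp$. The second summand adds $\sigma^2(d-r)$ to both sides of (\ref{stable}). Therefore $G$ is stable as a subset of $V$.

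\emph{Conclusion.} For $r=1$, Lemma \ref{low}(b) gives $tu_1\in G\subset S$ for $t\geq1$. For $r=2$, Lemma \ref{low}(c) shows that the segment from $u_1$ to $u_2$ lies in $G\subset S$. The tuples considered are dense in $S^r$ and $S$ is closed, so both statements hold for all points of $S$.
\end{proof}

We can now state our second main result.

\begin{theorem}\label{converse}
Let $S\subset\R^d$ be nonempty and equal to the closure of its interior. The following are equivalent:
\begin{itemize}
\item[(i)] $S$ is convex and $tS\subset S$ for all $t\geq1$;
\item[(ii)] $\Lambda S$ is replica symmetric for every invertible linear map $\Lambda$.
\end{itemize}
If (i) fails, there are $\Lambda,\beta,\lambda$ such that the model on $(\Lambda S)^n$ satisfies $\sup_nA_{nd}<A^{RS}$. One can take $\Lambda=I$ if $d=1$, and also if $d=2$ and $S$ is not convex. In particular, for $d=1$ the replica symmetric sets are exactly $\R$, $[a,\infty)$ and $(-\infty,-a]$ with $a\geq0$.
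\end{theorem}

\begin{proof}
If (i) holds, the indicator of $(\Lambda S)^n$ is admissible and its moment $M(\rho)$ does not depend on $n$. So Theorem \ref{main} gives (ii). If (i) fails, some $\Lambda S$ is not stable by Proposition \ref{sections}, and Proposition \ref{unstable} applies to it. The statements with $\Lambda=I$ follow in the same way from Lemma \ref{low}.
\end{proof}

The linear maps cannot be left out of (ii) when $d=2$. On a half line $[a,\infty)$, integration by parts gives
\[
\alpha\,\nu_x(z^2)=1+x\,m(x)+a\,\eta_x(a),
\]
where $\eta_x(a)$ is the density of $\nu_x$ at the endpoint. This is the hazard rate at $a$ of a Gaussian law, so it increases with $a$. For $S=[-1,\infty)\times[1,\infty)$ the two coordinates of the field have the same law, and the two boundary terms add up to $\E[\eta_x(1)-\eta_x(-1)]\geq0$ on average. So (\ref{virial}) holds, and the proof of Theorem \ref{main} applies. This set is replica symmetric although it fails (i), and although its first factor is not replica symmetric.

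\section{Conclusions and Outlooks}

The RS formula for the Gaussian spin glass does not depend on its link with the spherical model. Given a bound on the second moment, it follows from log-concavity of the weight and monotonicity along rays, through the single inequality $\beta^2\chi\leq\alpha$. For block constraints, no larger linearly invariant class of sets has this property. The boundary is already visible for scalar spins: positive spins obey the formula at every temperature, while any negative lower wall, or any bounded interval, breaks it somewhere in the phase diagram.

Several questions remain. Our results concern the pressure, and we have not determined the distribution of the overlap or the type of symmetry breaking in Theorem \ref{converse}. We do not claim that the exponent $1/4$ is optimal. Finally, the last example shows that in dimension $d\geq2$ the description of individual replica symmetric sets, without linear invariance, is a different problem.

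\end{document}
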